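# A GROTHENDIECK THEOREM FOR CONVEX PROCESSES WITH FULL DOMAIN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $T$ be a closed convex process with full domain from the selfadjoint part of a C\*-algebra into a Hilbert space. We prove that there are a state $\varphi$ and a single vector $y_0\in T0$, of norm at most $4\|T\|$, such that $d(y_0,Tx)\le4\|T\|\varphi(x^2)^{1/2}$ whenever $\|x\|\le1$. For linear $T$ this is the little Grothendieck theorem; for convex processes the vector $y_0$ cannot be omitted. On $C(\Omega)$ the constant in the distance estimate can be brought arbitrarily close to the linear optimum $\sqrt{\pi/2}$, at the price of a longer $y_0$. For infinite-dimensional reflexive target spaces we find the best exponent, up to the endpoint. We also treat Hilbert-valued processes on $L_p$ $(2<p<\infty)$, bounded sublinear operators into $L_1$, and perturbations of surjective conic systems in Hilbert space.

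**1. Introduction.** Convex processes, which originate with Rockafellar [16], are the set-valued counterparts of linear operators. A *convex process* $T$ between real Banach spaces $X$ and $Y$ is a set-valued map whose graph is a convex cone containing the origin. It is *closed* if its graph is closed, and has *full domain* if every $Tx$ is nonempty. Robinson [15] studied the norm

$$\|T\|:=\sup\{d(0,Tx)\mid \|x\|\le1,\ Tx\ne\emptyset\},$$

and carried over to it the open mapping theorem, the closed graph theorem and the bound for a perturbed inverse. In particular, a closed convex process with full domain has finite norm.

Those theorems hold in all Banach spaces. Do the deeper theorems, which depend on the geometry of particular spaces, carry over too? The first test is the "little" theorem of Grothendieck [4], [14, §5]. For each bounded operator $u$ from $C(\Omega)$ into a Hilbert space there is a probability $\lambda$ on $\Omega$ with

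$$\|ux\|\le\sqrt{\pi/2}\,\|u\|\,\|x\|_{L_2(\lambda)}.\tag{1}$$

The literal analogue is false. The process $Tx:=[\|x\|,\infty)$ from $l_\infty^n$ into $\mathbf R$ has norm 1, and $d(0,Te_i)=1$ for every $i$, although some $e_i$ has $L_2(\lambda)$-norm at most $n^{-1/2}$. But this example fails in a very simple way: the one point $1\in T0$ lies in $Tx$ for every $x$ in the unit ball.

Both kinds of behavior occur in the systems considered in [15, §6], when the unknown lies in a Hilbert space and the right-hand side has the maximum norm. For a surjective system of linear equations, (1) bounds the displacement of the solution by a mean square of the perturbation. For linear inequalities with a strictly feasible point, one fixed direction absorbs every perturbation. Is every closed convex process with full domain a combination of these two cases?

We show that for processes from $C(\Omega)$ into a Hilbert space the answer is yes. There are a probability $\lambda$ and one vector $y_0\in T0$, with $\|y_0\|\le4\|T\|$, such that

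$$d(y_0,Tx)\le4\|T\|\,\|x\|_{L_2(\lambda)}\qquad(\|x\|\le1).\tag{2}$$

Thus, if $x_1,x_2,\dots$ are disjointly supported functions in the unit ball, all but $16\|T\|^2/\epsilon^2$ of the sets $Tx_i$ pass within $\epsilon$ of the same point. In §3 we prove this for all C\*-algebras and, with a suitable exponent, for reflexive target spaces whose duals have nontrivial type. In §4 we show that the corresponding statement fails on $l_1$, where the linear theorem is true, and that on $L_p$ $(2<p<\infty)$ it needs an additional term. Sublinear operators and conic systems are treated in §§5 and 6.

The linear theory is due to Grothendieck, Maurey [9], Pisier [12], [13] and Haagerup [5]. It covers processes whose graphs are subspaces, since these are operators into $Y/T0$. Among nonlinear results, the closest are Nikishin's factorization theory [11] and the work of Achour and Mezrag [1], who give conditions under which a sublinear operator on $C(\Omega)$ is 2-summing. The duality theory of the norm of a process is due to Borwein [2]. We know of no earlier estimate of the form (2).

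The following conventions hold throughout. The letter $A$ denotes a nonzero C\*-algebra and $A_{sa}$ its selfadjoint part; $C(\Omega)$ consists of the real continuous functions on a compact Hausdorff space. We fix $2\le r<\infty$ and put $s:=r/(r-1)$. The dual $Y^*$ has *type $s$ with constant $\tau$* if

$$\mathbf E\Big\|\sum\varepsilon_ip_i\Big\|^s\le\tau^s\sum\|p_i\|^s$$

for all finite families $p_i\in Y^*$, where the $\varepsilon_i$ are independent random signs. We then put $\kappa:=4\tau$, except that $\kappa:=1$ when $Y$ is a Hilbert space and $r=2$. If $Y=L_q$ with $1<q<\infty$, one may take $r=\max(q,2)$.

We use Fan's minimax theorem [3] in this form. Given a family of convex lower semicontinuous real functions on a compact convex set, suppose that each convex combination of them is nonpositive somewhere. Then all of them are nonpositive at a common point.

**2. Averaging along the graph.** Proofs of (1) average with random signs. The graph of a process is stable only under nonnegative combinations, so we shall average with Poisson variables instead. Their positive mean is what produces the vector $y_0$.

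Given $w_1,\dots,w_n>0$, let $N=(N_1,\dots,N_n)$ consist of independent Poisson variables with means $w_i$, and put $\xi_i:=N_i-w_i$. Our random vectors are functions of $N$, so no question of measurability arises. We have

$$\mathbf E\xi_i=0,\qquad \mathbf E|\xi_i|\le2w_i,\qquad \mathbf E\xi_i^2=w_i,\qquad \mathbf E\xi_i^4=w_i+3w_i^2,$$

and, whenever the expectations exist,

$$\mathbf E[N_iF(N)]=w_i\,\mathbf EF(N+e_i).\tag{3}$$

We say that a random vector $Z$ in $X$ *represents* $x_1,\dots,x_n$ if

$$\mathbf EZ=0,\qquad \mathbf E[N_iZ]=w_ix_i\quad(1\le i\le n).$$

One such vector is $S:=\sum\xi_ix_i$.

**Lemma 1.** *Let $Y$ be reflexive, with $Y^*$ of type $s$. Let $T$ be a closed convex process with full domain from $X$ into $Y$. If $Z$ represents $x_1,\dots,x_n$ and $\mathbf E\|Z\|^r\le\rho^r$, then there is $y_0\in T0$ with*

$$\|y_0\|\le\rho\|T\|,\qquad \sum w_i\,d(y_0,Tx_i)^r\le(\kappa\rho\|T\|)^r.$$

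**Proof.** By reflexivity we can choose, for each value of $N$, a point $\Phi\in TZ$ with $\|\Phi\|\le\|T\|\|Z\|$. The graph of $T$ is a closed convex cone, so it contains the expectations of $(Z,\Phi)$ and of $N_i(Z,\Phi)/w_i$. Hence

$$y_0:=\mathbf E\Phi\in T0,\qquad y_i:=\mathbf E[N_i\Phi]/w_i\in Tx_i,$$

and $\|y_0\|\le\rho\|T\|$. Since $w_i(y_i-y_0)=\mathbf E[\xi_i\Phi]$, for any $p_i\in Y^*$ we have

$$\sum w_i\langle p_i,y_i-y_0\rangle=\mathbf E\Big\langle\sum\xi_ip_i,\Phi\Big\rangle\le\rho\|T\|\Big(\mathbf E\Big\|\sum\xi_ip_i\Big\|^s\Big)^{1/s}.$$

Hölder's inequality gives $\mathbf E|\xi_i|^s\le2w_i$. By symmetrization and the type inequality, the last factor is therefore at most

$$2\tau\Big(\sum\mathbf E|\xi_i|^s\|p_i\|^s\Big)^{1/s}\le4\tau\Big(\sum w_i\|p_i\|^s\Big)^{1/s}.$$

For a Hilbert space and $s=2$ it equals $(\sum w_i\|p_i\|^2)^{1/2}$. Now take the supremum over all families with $\sum w_i\|p_i\|^s\le1$. ∎

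In a C\*-algebra the vector $S$ is too large for our purpose. The next lemma replaces it by a bounded one. Its proof is the method of truncation and iteration of Haagerup and Musat [6], where part (b) appears with a better constant. Part (a) is a dual form of an inequality of Rosenthal type; compare [7]. For $x_1,\dots,x_n\in A_{sa}$ put

$$\nu(x):=\max\Big\{\max_i\|x_i\|,\ \Big\|\sum w_ix_i^2\Big\|^{1/2}\Big\}.$$

**Lemma 2.** *Let $x_1,\dots,x_n\in A_{sa}$.*

(a) *These elements are represented by a random vector $Z$ in $A_{sa}$ with $\|Z\|\le4\nu(x)$ everywhere.*

(b) *There is an $A_{sa}$-valued function $Z$ of the signs $\varepsilon_1,\dots,\varepsilon_n$ with $\mathbf E[\varepsilon_iZ]=x_i$ and $\|Z\|\le3\|\sum x_i^2\|^{1/2}$.*

**Proof.** (a) Assume $\nu(x)\le1$, and put $a:=\sum w_ix_i^2=\mathbf ES^2$. Expansion gives

$$\mathbf ES^4=\sum_iw_ix_i^4+a^2+\sum_iw_ix_iax_i+\sum_{i,j}w_iw_j(x_ix_j)(x_ix_j).$$

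Each of the first three terms has norm at most 1. So does the fourth, by the inequality $\|\sum c_kd_k\|^2\le\|\sum c_kc_k^*\|\,\|\sum d_k^*d_k\|$. Thus $\|\mathbf ES^4\|\le4$.

Let $\psi(t)$ be the point of $[-3/2,3/2]$ nearest to $t$, and let $\delta(t):=t-\psi(t)$. Then $|\delta(t)|\le t^2/6$, so $-h^2/6\le\delta(h)\le h^2/6$ for every $h\in A_{sa}$. It follows that

$$\|\mathbf E\delta(S)\|\le\tfrac16,\qquad \|\mathbf E\delta(S+x_i)\|\le\tfrac16\|a+x_i^2\|\le\tfrac13 .$$

The vector $Z_1:=\psi(S)+\mathbf E\delta(S)$ has mean zero and norm at most $5/3$. It represents the elements $x_i-x_i'$, where, by (3),

$$x_i':=\mathbf E[\xi_i\delta(S)]/w_i=\mathbf E\delta(S+x_i)-\mathbf E\delta(S).$$

Hence $\|x_i'\|\le1/2$. Expanding the inequality $\mathbf E(\delta(S)-\sum\xi_ix_i')^2\ge0$, we also obtain

$$\sum w_ix_i'^2\le\mathbf E\delta(S)^2\le\tfrac1{36}\mathbf ES^4.\tag{4}$$

Therefore $\nu(x')\le1/2$. Apply the same construction, after scaling, to $x'$, and continue. The resulting series converges uniformly. Its sum represents $x_1,\dots,x_n$ and has norm at most $\frac53\sum_{k\ge0}2^{-k}<4$.

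(b) Assume $\|\sum x_i^2\|\le1$, and take $S:=\sum\varepsilon_ix_i$. The expansion above holds with $w_i=1$ and with its first term replaced by $-2\sum x_i^4$. Hence $\|\mathbf ES^4\|\le3$. With $x_i':=\mathbf E[\varepsilon_i\delta(S)]$ we have $\mathbf E[\varepsilon_i\psi(S)]=x_i-x_i'$, and (4) gives $\|\sum x_i'^2\|\le1/4$. Iteration yields a vector of norm at most $\frac32\sum_{k\ge0}2^{-k}=3$. ∎

**3. Domination by a state.** We now prove the main theorem, and then examine its hypotheses, its constant and its exponent.

**Theorem 1 (Grothendieck theorem for convex processes).** *Let $Y$ be reflexive, with $Y^*$ of type $s$. Let $T$ be a closed convex process with full domain from $A_{sa}$ into $Y$. Then there are a state $\varphi$ on $A$ and a vector $y_0\in T0$, with $\|y_0\|\le4\|T\|$, such that*

$$d(y_0,Tx)\le4\kappa\|T\|\,\varphi(x^2)^{1/r}\qquad(\|x\|\le1).\tag{5}$$

*In particular, if $Y$ is a Hilbert space, they can be chosen so that*

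$$d(\|x\|y_0,Tx)\le4\|T\|\,\varphi(x^2)^{1/2}\qquad(x\in A_{sa}).\tag{6}$$

**Proof.** Let $\mathcal C$ be the set of pairs $(y,\varphi)$ in which $y\in T0$, $\|y\|\le4\|T\|$, and $\varphi$ is a positive functional of norm at most 1. It is convex, and compact for the product of the weak and weak\* topologies. For $\|x\|\le1$ the function

$$F_x(y,\varphi):=d(y,Tx)^r-(4\kappa\|T\|)^r\varphi(x^2)$$

is convex and lower semicontinuous on $\mathcal C$.

Consider a convex combination $\sum\alpha_iF_{x_i}$ with all $\alpha_i>0$, and put $q:=\|\sum\alpha_ix_i^2\|$. If $q=0$, all the $x_i$ vanish, and so does the combination at $(0,0)$. Otherwise let $w_i:=\alpha_i/q$, so that $\nu(x)\le1$. Lemmas 1 and 2 provide $y\in T0$ with $\|y\|\le4\|T\|$ and

$$\sum\alpha_i\,d(y,Tx_i)^r\le(4\kappa\|T\|)^rq.$$

Choose a state $\varphi$ with $\varphi(\sum\alpha_ix_i^2)=q$. The combination is then nonpositive at $(y,\varphi)$.

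By the minimax theorem, all the $F_x$ are nonpositive at one point of $\mathcal C$. Its second component is majorized by a state, which proves (5). Inequality (6) follows by homogeneity. ∎

A process $T$ as above, but defined on all of $A$, is handled by applying the theorem to $z\mapsto Tz_{12}$ on $M_2(A)_{sa}$. In (5), $\varphi(x^2)$ then becomes $\varphi_1(xx^*)+\varphi_2(x^*x)$, with positive functionals satisfying $\|\varphi_1\|+\|\varphi_2\|=1$.

Full domain cannot be replaced by finite norm, even for polyhedral processes. Define $T$ from $l_\infty^n$ into $l_2^n$ by letting its graph be the cone generated by the pairs $(e_i,e_i)$ and the pairs $(1_E,0)$ with $|E|\ge2$. Its domain is the nonnegative orthant, and decomposition into level sets shows that $\|T\|=1$. However, $T0=\{0\}$ and $Te_i=\{e_i\}$ for every $i$, so (2) fails for large $n$.

In the commutative case, the passage from operators to processes costs arbitrarily little in the constant.

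**Theorem 2.** *For each $\epsilon>0$ there is $R<\infty$ with the following property. If $T$ is a closed convex process with full domain from $C(\Omega)$ into a Hilbert space, then there are a probability $\lambda$ and a vector $y_0\in T0$, with $\|y_0\|\le R\|T\|$, such that*

$$d(y_0,Tx)\le(\sqrt{\pi/2}+\epsilon)\,\|T\|\,\|x\|_{L_2(\lambda)}\qquad(\|x\|\le1).$$

*The number $\sqrt{\pi/2}$ cannot be decreased.*

**Proof.** The last assertion is known for linear operators [14, §5], for which $T0=\{0\}$.

Put $c:=\sqrt{\pi/2}+\epsilon$. It suffices to find $b>0$ such that any $x_1,\dots,x_n$ with $\|x_i\|\le b$ and $\|\sum w_ix_i^2\|\le1$ are represented by a vector of norm at most $c$. The proof of Theorem 1, applied to the ball of radius $b$, then gives the required estimate on that ball, with $\|y_0\|\le c\|T\|$. Replacing $y_0$ by $y_0/b$ gives the theorem with $R=c/b$.

Fix $\eta>0$, and let

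$$\psi(t):=\frac1\pi\int_{\mathbf R}\frac{\sin ut}{u}\,e^{-\eta^2u^2/2}\,du.$$

This is the convolution of the sign function with a Gaussian density, so $|\psi|\le1$ and $\psi''$ is bounded. The constants implied by $O(b)$ below depend only on $\eta$.

At a point of $\Omega$, write $\sigma^2:=\sum w_jx_j^2\le1$. There

$$\mathbf Ee^{iuS}=\exp\sum w_j(e^{iux_j}-1-iux_j).$$

The exponent has nonpositive real part and differs from $-\sigma^2u^2/2$ by at most $b|u|^3/6$. Hence $|\mathbf Ee^{iuS}-e^{-\sigma^2u^2/2}|\le b|u|^3/6$. Inserting this in the integrals for $\psi$ and $\psi'$, we get, uniformly on $\Omega$,

$$\mathbf E\psi(S)=O(b),\qquad m:=\mathbf E\psi'(S)\ge\sqrt{2/\pi}\,(1+\eta^2)^{-1/2}-O(b).$$

For small $b$, therefore, $Z_1:=(\psi(S)-\mathbf E\psi(S))/m$ is a random vector in $C(\Omega)$ of norm at most $\sqrt{\pi/2}\,(1+\eta^2)^{1/2}+O(b)$. By (3) it represents the functions

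$$\mathbf E[\psi(S+x_j)-\psi(S)]/m=:x_j-x_j'.$$

Taylor's formula gives $|x_j'|\le O(b)|x_j|$, so $\nu(x')=O(b)$. By Lemma 2, the $x_j'$ are represented by a vector of norm $O(b)$. Add it to $Z_1$, and choose first $\eta$ and then $b$ small enough. ∎

The next theorem shows that, apart from the endpoint, the type of $Y^*$ determines the exponent.

**Theorem 3.** *Let $Y$ be reflexive and infinite-dimensional. Let $s_0\in[1,2]$ be the supremum of the types of $Y^*$, and put $\theta_0:=1-1/s_0$. Consider the following assertion: there is $C$ such that, for every $A$ and every closed convex process $T$ with full domain from $A_{sa}$ into $Y$, some state $\varphi$ and some $y_0\in T0$ satisfy*

$$d(y_0,Tx)\le C\|T\|\varphi(x^2)^\theta\qquad(\|x\|\le1).$$

*This assertion is true for $0<\theta<\theta_0$ and false for $\theta>\theta_0$.*

**Proof.** The first part follows from Theorem 1. For the second, the Maurey–Pisier theorem [10] provides, for each $n$, functionals $p_1,\dots,p_n\in Y^*$ with

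$$\|a\|_{s_0}\le\Big\|\sum a_ip_i\Big\|\le2\|a\|_{s_0}\qquad(a\in\mathbf R^n).$$

For $x\in l_\infty^n$ let $Tx:=\{y\mid\langle p_i,y\rangle=n^{-\theta_0}x_i\text{ for all }i\}$. The Hahn–Banach theorem and reflexivity show that $T$ has full domain and $\|T\|\le1$. For every $y_0\in T0$ and every $i$ we have $d(y_0,Te_i)\ge n^{-\theta_0}/2$, while $\varphi(e_i)\le1/n$ for some $i$. Thus $n^{-\theta_0}/2\le Cn^{-\theta}$ for all $n$, and $\theta\le\theta_0$. ∎

**4. Other domain spaces.** One might suspect that a linear factorization theorem always passes to processes once a vector of $T0$ is allowed. We give two cases in which it does not.

For a Hilbert-valued process on $X=C(\Omega)$, inequality (2) implies

$$\sum d(y_0,Tx_i)^2\le C\sup_{\|x^*\|\le1}\sum\langle x^*,x_i\rangle^2\qquad(\|x_i\|\le1).\tag{7}$$

Bounded operators from $l_1$ into a Hilbert space also satisfy (7), with $y_0=0$, since they are 2-summing [4]. Processes need not. Write $l_1$ as the $l_1$-sum of the spaces $L_1(\{-1,1\}^j)$, $j\ge1$, and for $x=(x^{(j)})$ put

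$$Tx:=\{y\in l_2\mid y_j\ge\|x^{(j)}\|_1\text{ for all }j\}.$$

This closed convex process has full domain and norm 1. Let $x_1,\dots,x_j$ be the coordinate functions in the $j$th summand. By Bessel's inequality the supremum in (7) is at most 1. For any fixed $y_0\in l_2$, however, the left side is at least $j/4$ once $j$ is large.

For $2<p<\infty$, Maurey's theorem [9] bounds an operator from $L_p$ into a Hilbert space by a weighted $L_2$-norm. For processes an additional term appears, and we can determine its order.

**Theorem 4.** *Let $2<p<\infty$, and let $T$ be a closed convex process with full domain from $L_p(\mu)$ into a Hilbert space. There are $g\ge0$ in the unit ball of $L_{p/(p-2)}(\mu)$ and $y_0\in T0$, with $\|y_0\|\le C_p\|T\|$, such that*

$$d(Ry_0,Tx)\le C_p\|T\|\Big[\Big(\int x^2g\,d\mu\Big)^{1/2}+R^{1-p/2}\Big]\qquad(\|x\|_p\le1,\ R>0).\tag{8}$$

*Here $C_p$ depends only on $p$. There is a process of this kind on $l_p$ for which $R^{1-p/2}$ cannot be replaced by any function that is $o(R^{1-p/2})$ as $R\to\infty$, whatever the choice of $y_0$, $g$ and the constant.*

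**Proof.** Rosenthal's inequality [17] states that independent real variables $\zeta_i$ of mean zero satisfy

$$\mathbf E\Big|\sum\zeta_i\Big|^p\le c_p\Big[\Big(\sum\mathbf E\zeta_i^2\Big)^{p/2}+\sum\mathbf E|\zeta_i|^p\Big].$$

Split each $N_i$ into independent Poisson variables of mean at most 1. The centered $p$th moment of each of these is bounded by a constant, depending only on $p$, times its mean. Applying the inequality pointwise and integrating, we obtain

$$\mathbf E\|S\|_p^p\le C_p^p\Big[\Big\|\sum w_ix_i^2\Big\|_{p/2}^{p/2}+\sum w_i\|x_i\|_p^p\Big].\tag{9}$$

Consider, for $x\in L_p$, the functions

$$F_x(y,g):=d(y,Tx)^2-C_p^2\|T\|^2\Big(\int x^2g\,d\mu+\|x\|_p^p\Big)$$

on the weakly compact convex set of pairs $(y,g)$ allowed in the statement. Given a convex combination $\sum\alpha_iF_{x_i}$ with all $\alpha_i>0$, put

$$q:=\Big\|\sum\alpha_ix_i^2\Big\|_{p/2}+\sum\alpha_i\|x_i\|_p^p.$$

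The case $q=0$ is trivial. Otherwise take $w_i:=\alpha_i/q$, so that (9) gives $\mathbf E\|S\|_p^2\le C_p^2$. Let $y$ be supplied by Lemma 1 with $Z=S$, and let $g$ norm $\sum\alpha_ix_i^2$. The combination is nonpositive at $(y,g)$. Hence some pair $(y_0,g)$ makes every $F_x$ nonpositive. Applying this to $x/R$ gives (8).

For the last assertion, define a process from $l_p$ into the Hilbert space $\mathbf R\oplus l_2$ by

$$Tx:=\{(t,y)\mid t\ge0,\ y\ge0,\ |x_i|\le t^{1-2/p}y_i^{2/p}\text{ for all }i\}.$$

It is closed and convex. If $\|x\|_p\le1$, then $(1,|x|^{p/2})\in Tx$, so $T$ has full domain. Let $v\in\mathbf R\oplus l_2$. A point $(t,y)\in Te_i$ within distance 1 of $v$ has $t\le1+\|v\|$, and hence $y_i\ge(1+\|v\|)^{1-p/2}$. Since the coordinates of $v$ tend to zero,

$$\liminf_{i\to\infty}d(v,Te_i)\ge(1+\|v\|)^{1-p/2}.$$

On the other hand, $g_i\to0$ for every $g\in l_{p/(p-2)}$. Taking $v=Ry_0$ proves the assertion. ∎

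**5. Sublinear operators.** A map $f$ from a Banach space into $L_q(\mu)$ is *sublinear* if it is positively homogeneous and $f(x+z)\le f(x)+f(z)$. Maximal operators are the usual examples. Following [15], we put $\|f\|:=\sup_{\|x\|\le1}\|f(x)\|$, and we call $f$ *bounded* if this is finite. The map $Q(x):=\max\{f(x),f(-x)\}$ is sublinear and even, and

$$|f(x)-f(z)|\le Q(x-z),\qquad\|Q\|\le2\|f\|.\tag{10}$$

A bounded sublinear $f$ is therefore continuous, and $x\mapsto f(x)+L_q^+$ is a closed convex process with full domain. In the presence of symmetry, Theorem 1 takes an explicit form, reminiscent of Stein's maximal principle [18].

**Corollary.** *Let $G$ be a compact group with its Haar probability. If $f\colon C(G)\to L_2(G)$ is bounded and sublinear and commutes with left translations, then*

$$\big\|\big(f(x)-4\|f\|\,\|x\|_\infty\big)^+\big\|_2\le4\|f\|\,\|x\|_2\qquad(x\in C(G)).$$

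**Proof.** Theorem 1 gives a state $\varphi$ and $y_0\ge0$, with $\|y_0\|_2\le4\|f\|$, such that $\|(f(x)-y_0)^+\|_2^2\le16\|f\|^2\varphi(x^2)$ on the unit ball. This condition is convex in $(y_0,\varphi)$ and is preserved by translations. Averaging over $G$ replaces $\varphi$ by Haar measure and $y_0$ by a constant not exceeding $4\|f\|$. ∎

Grothendieck's full theorem asserts that (1) holds, with a larger constant, for operators into $L_1$. This does not extend to all processes into $L_1$. Indeed, the construction in Theorem 3 applies with $\theta_0=0$, because $l_\infty^{2^n}$ contains $l_1^n$ isometrically. It does extend to the processes that describe mixed systems of equations and sublinear inequalities.

**Theorem 5.** *Let $\mu$ be $\sigma$-finite, let $E_0$ be a measurable set, and let $K$ be the cone of nonnegative functions in $L_1(\mu)$ that vanish off $E_0$. Let $f\colon A_{sa}\to L_1(\mu)$ be bounded and positively homogeneous, with $f(x)+f(z)-f(x+z)\in K$ for all $x,z$. Then there are a state $\varphi$ and $h\in K$, with $\|h\|_1\le C\|f\|$, such that*

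$$d(h,f(x)+K)\le C\|f\|\,\varphi(x^2)^{1/2}\qquad(\|x\|\le1).$$

*The constant $C$ is absolute.*

**Proof.** We may assume $\|f\|=1$. Let $\|x_i\|\le1$ and $\sum a_i^2\le1$. By Lemma 2(b) there is $Z$ with $\|Z\|\le3$ and $\mathbf E[\varepsilon_iZ]=a_ix_i$. Since $Q$ is sublinear and even, $|a_i|Q(x_i)\le\mathbf EQ(Z)$ for every $i$. Thus, by (10),

$$\big\|\max_i|a_i|Q(x_i)\big\|_1\le6.$$

We now use Pisier's form of Nikishin's theorem [13, §1]. Suppose that all finite families $(u_i)$ in a subset of $L_1(\mu)$ satisfy $\|\max_i|a_iu_i|\|_1\le6(\sum a_i^2)^{1/2}$. Then there is a probability density $D$ such that

$$\int_E|u|\,d\mu\le C_1\Big(\int_ED\,d\mu\Big)^{1/2}$$

for every $u$ in the subset and every measurable $E$, with $C_1$ absolute.

Apply this to $\{Q(x)\mid\|x\|\le1\}$, and put $d\mu':=D\,d\mu$. These functions vanish almost everywhere on $\{D=0\}$. Taking $E=\{Q(x)>tD\}$, we find

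$$\mu'\{Q(x)/D>t\}\le(C_1/t)^2.$$

It follows from (10) that $f/D$ is a bounded, hence continuous, sublinear map into $L_{3/2}(\mu')$, with an absolute bound.

Let $K'$ be the cone of nonnegative functions in $L_{3/2}(\mu')$ that vanish off $E_0$. Then $x\mapsto f(x)/D+K'$ is a closed convex process with full domain. Since $L_3(\mu')$ has type 2, Theorem 1 applies to it with $r=2$. Finally, multiplication by $D$ is a contraction from $L_{3/2}(\mu')$ into $L_1(\mu)$ that carries $K'$ into $K$. Take $h:=Dy_0$. ∎

For $E_0=\emptyset$ this is the linear theorem of Grothendieck and Pisier. When $E_0$ is the whole space, it says that every bounded sublinear operator from $A_{sa}$ into $L_1$ satisfies

$$\big\|(f(x)-\|x\|h)^+\big\|_1\le C\|f\|\,\varphi(x^2)^{1/2}.$$

**6. Perturbation of conic systems.** We return to the systems $b\in Tx$ of [15, §6], where typically $Tx=f(x)+K$ for a closed convex cone $K$. The choice $A_{sa}=l_\infty^m$ covers $m$ scalar constraints, and matrix algebras cover semidefinite constraints.

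Suppose that $T$ is closed and onto, and let $M:=\|T^{-1}\|$. Robinson's bounds show that a change $b$ in the right-hand side displaces the solution set by at most $M\|b\|$. They also show that a linear perturbation $\Delta$ preserves surjectivity if $\|\Delta\|<1/M$. Lewis [8] proved that this radius is exact. When the unknown lies in a Hilbert space, Theorem 1 shows that, apart from one direction, only a mean square of the perturbation has to be small.

**Theorem 6.** *Let $T$ be a closed convex process from a Hilbert space $X$ onto $A_{sa}$, and let $M:=\|T^{-1}\|$. There are a state $\varphi$ and a solution $x_0$ of $0\in Tx_0$, with $\|x_0\|\le4M$, for which the following hold. Write $|b|_\varphi:=\varphi(b^2)^{1/2}$.*

(a) *If $\bar b\in T\bar x$, then for every $b$ there is $x$ with $\bar b+b\in Tx$ and*

$$\big\|x-\bar x-\|b\|x_0\big\|\le4M|b|_\varphi.$$

(b) *Let $\Delta\colon X\to A_{sa}$ be a bounded linear operator such that*

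$$\Delta x_0=0,\qquad\theta:=4M\sup_{\|z\|\le1}|\Delta z|_\varphi<1.$$

*Then $T-\Delta$ is onto, however large $\|\Delta\|$ may be. For each $b$, the system $b\in(T-\Delta)x$ has a solution $x=tx_0+z$ with*

$$\|z\|\le\frac{4M|b|_\varphi}{1-\theta},\qquad 0\le t\le\|b\|+\frac{4M\|\Delta\|\,|b|_\varphi}{1-\theta}.$$

**Proof.** Apply (6) to $T^{-1}$. We obtain $\varphi$ and $x_0$ such that for each $b$ there is $z$ with

$$b\in T(\|b\|x_0+z),\qquad\|z\|\le4M|b|_\varphi.\tag{11}$$

Adding the pair $(\bar x,\bar b)$ proves (a).

For (b), put $b_0:=b$. Given $b_k$, choose $z_k$ by (11) and put $b_{k+1}:=\Delta z_k$. Then $|b_{k+1}|_\varphi\le\theta|b_k|_\varphi$, so

$$\sum_{k\ge0}\|z_k\|\le\frac{4M|b|_\varphi}{1-\theta},\qquad\sum_{k\ge1}\|b_k\|\le\|\Delta\|\sum_{k\ge0}\|z_k\|.$$

Let $t:=\sum\|b_k\|$, $z:=\sum z_k$ and $x:=tx_0+z$. The graph of $T$ is a closed convex cone, so $\sum b_k\in Tx$. Since $\Delta x_0=0$, this sum equals $b+\Delta x$. ∎

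For $m$ scalar constraints, $\varphi$ is a probability vector. Given a positive integer $k$, fewer than $k$ of its entries exceed $1/k$, and $|b|_\varphi\le k^{-1/2}\|b\|_2$ for every $b$ that vanishes on the corresponding constraints. Suppose that $\Delta$ leaves those constraints unchanged and annihilates $x_0$. Then $T-\Delta$ is onto as soon as the norm of $\Delta$ from $X$ into $l_2^m$ is less than $\sqrt k/(4M)$. In particular, any one of the remaining rows can be perturbed, orthogonally to $x_0$, by any amount less than $\sqrt k/4$ times the radius $1/M$.

The disc algebra, like $l_1$, satisfies the linear form of (7), by a theorem of Bourgain (see [14]). We do not know whether its processes behave like those on $C(\Omega)$ or like those on $l_1$. An analytic version of Lemma 2(a) would decide in favor of the former.
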